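# RECURRENT MEMORY REPAIR NEEDS SUPERPOLYNOMIAL WIDTH: FINITE-BUDGET LAWS FOR ARBITRARY GATE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many fixed features a sigmoid retention gate needs to improve a normalized recurrent memory at a fixed Kullback–Leibler (KL) budget $\tau$. The candidates are $T$ independent Gaussian vectors in $\mathbb R^d$, with $T$ at most polynomial in $d$. The tasks are linear, and the gate logits obey a noise-stability bound. In this setting $d$ features are locally sufficient for every task, and with an exponential gate they asymptotically attain the unrestricted optimum. We prove that with a sigmoid gate, no feature map of polynomial width keeps the gain bounded away from zero. For time-shared features of a bounded window, the best gain at width $d^q$ is $T^{-\Theta(1/q)}$, and width $d^{\Theta(\log^2T)}$ is necessary and sufficient for a constant gain. For features that may read the position and the entire sequence, the best gain at polynomial width is $\Theta(\tau/\sqrt{\log\log T})$. The proofs show that the budget forces a nearly exact cancellation among log-retentions, which the complex singularities of the sigmoid prevent.

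## 1 INTRODUCTION

A normalized recurrent memory returns an average $m_T=\sum_ip_iz_i$ of its candidate values. The allocation $p$ is determined by products of retention gates, so an error in the gate rule accumulates along the sequence. Anonymous (2027) showed that this can defeat a gate family that is *locally sufficient*, meaning that its first-order response equals that of a freely chosen allocation. On two alternating scalar sequences, their family has best gain of order $T^{-1/2}$ at a fixed KL budget, and one added quadratic feature restores a constant gain. They also count the features needed to realize a prescribed curve of allocations.

That work leaves open whether such a repair exists beyond the constructed sequences. Its barrier concerns particular families. Its feature counts concern particular target allocations, although a useful update may choose any allocation. Can some moderately large set of features, however designed, give a length-independent gain on ordinary random data?

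We show that it cannot, for Gaussian candidates and noise-stable logits. The features are fixed first. A linear task is then revealed, and the gate coefficients are optimized for it. This models the adaptation of a gate head on a frozen network. For $T\to\infty$ with $T\le d^{O(1)}$, the results are as follows.

| Gate and features | Width | Best gain |
|---|---|---|
| Exponential, adjacent differences | $d$ | $(1-o(1))\sqrt{2\tau}$ |
| Sigmoid, best local features | $d^q$, $q$ fixed | $T^{-\Theta(1/q)}$ |
| Sigmoid, best local features | $d^{\Theta(\log^2T)}$, necessary and sufficient | constant |
| Sigmoid, best unrestricted features | $d^q$, $q\ge2$ fixed | $\Theta(\tau/\sqrt{\log\log T})$ |

The first row is an elementary benchmark (Section 2). In the other rows, the upper bounds hold for every feature map and explicit constructions match them (Section 3). Section 4 isolates the mechanism. Appendix F compares the results and methods with earlier work.

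## 2 MEMORY, FEATURES AND ADMISSIBLE UPDATES

**Normalized recurrent memory.** We use the uniform baseline of Anonymous (2027). Fix $f_*\in(0,1)$ and write strengths $\iota_i=f_*^{i-1}$. Put $u_*=\operatorname{logit}f_*$, $c_*=-\log f_*$ and $\ell(x)=-\log(1+e^{-x})$. Gates $f_{j+1}=\operatorname{sigm}(u_j)$, $1\le j<T$, induce $p_i\propto\iota_i\prod_{t>i}f_t$. Equivalently,

$$
b_j=\ell(u_j)+c_*<c_*,\qquad s_i=\sum_{j=i}^{T-1}b_j,\qquad p=\operatorname{softmax}(s).\tag{1}
$$

We call $b_j$ the increments and $s_i$ the scores. Write $\mathcal K(p)$ for the KL divergence of $p$ from the uniform law on its index set. We often use $0<\ell'<1$ and $\ell'(x)|x|\le1+|\ell(x)|$.

**Data and features.** Fix a window length $w\ge2$. Let $Z=(z_i)_{-w<i\le T}$ consist of independent $N(0,I_d)$ vectors. Those with $i\le0$ serve only as context. The logits are

$$
u_j=u_*+\theta^\top\phi_j(Z),
$$

where the features are square integrable. The dimension of $\theta$ is the *width*. A feature map is *local* if $\phi_j=\phi(z_{j-w+2},\dots,z_{j+1})$ for one function $\phi$. An *unrestricted* map may use a different function of all of $Z$ at each position. Both kinds may depend on $T$, $d$ and the budget.

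**Admissible updates.** Fix $\tau,\Lambda>0$. Let $Z^\alpha=Z\cos\alpha+Z'\sin\alpha$, where $Z'$ is an independent copy of $Z$. Call $\theta$ *admissible* if

$$
\mathbb E\,\mathcal K(p)\le\tau,\qquad \frac1{T-1}\sum_j\mathbb E|u_j(Z)-u_j(Z^\alpha)|^4\le\Lambda\alpha\quad(0<\alpha\le\pi/2).\tag{2}
$$

The first condition is the mean allocation-KL budget. The second is noise stability. Differentiating in $\alpha$ shows that it holds whenever the average of $\mathbb E\|\nabla u_j\|^4$ is at most $\Lambda/12$. It also permits discontinuous logits, such as half-space indicators, and it does not restrict the means of the logits.

**Response.** For a unit task direction $g$, the gain is $G(\theta,g)=\mathbb E\langle g,m_T\rangle$. For an integer $q\ge1$, define

$$
B_{\rm all}(q)=\sup_{\phi:\ \text{width}\le d^q}\ \mathbb E_g\sup_{\theta\ \rm admissible}G(\theta,g),\tag{3}
$$

where $g$ is uniform on the sphere. Define $B_{\rm loc}(q)$ by restricting to local maps. The expected loss $\frac12(\langle g,m_T\rangle-1)^2$ decreases from its baseline by at most $G+1/(2T)$, so our upper bounds also bound that loss decrease.

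**A benchmark.** Every allocation within the KL budget has $G\le\sqrt{2\tau}$. The exponential gates $f_{j+1}=f_*\exp\{\theta^\top(z_j-z_{j+1})\}$, which may exceed one, attain this value as $T\to\infty$ with Lipschitz logits (Appendix A.1).

With the same $d$ features, a sigmoid gate has score derivative $(1-f_*)\langle g,z_i-z_T\rangle$ in direction $g$ at $\theta=0$. This is the optimal first-order direction. The sigmoid family is therefore locally sufficient for every task on every sequence.

## 3 A FEATURE-INDEPENDENT BARRIER AND MATCHING REPAIRS

Put $\nu=\min\{T,d\}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $f_*,\tau,\Lambda,w$.

### 3.1 LOCAL FEATURES

**Theorem 3.1 (Width of a local repair).** *For $\nu\ge C$ and every $q\ge1$,*

$$
B_{\rm loc}(q)\le C\,\nu^{-c/q}\log T,\tag{4}
$$

$$
B_{\rm loc}(q)\le C\Big(\log\frac{\log^2\nu}{q}\Big)^{-1/2}\qquad\text{if }q\le c\log^2\nu.\tag{5}
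$$

*Conversely, $B_{\rm loc}(q)\ge c$ if $q\ge C\log^2T$. For each fixed $q$ and all sufficiently large $T$, we also have $B_{\rm loc}(q)\ge\frac12T^{-2/q}$.*

Both constructions use polynomials in two consecutive candidates. Polynomial features are thus optimal, up to constants in the exponents, when $T\le d^{O(1)}$. In that regime quadratic augmentation still has polynomially vanishing gain.

### 3.2 UNRESTRICTED FEATURES

**Theorem 3.2 (Iterated-logarithm response law).** *Fix $q\ge2$. For all sufficiently large $\nu$,*

$$
\frac{1-\sqrt{f_*}}{9}\,\frac{\tau}{\sqrt{\log\log T}}\ \le\ B_{\rm all}(q)\ \le\ 150\sqrt q\,\frac{\tau}{\sqrt{\log\log\nu}}.\tag{6}
$$

*The lower bound uses $d+1$ causal features.*

**Why an iterated logarithm appears.** The function $\ell$ is linear up to an error $T^{-O(1)}$ when its argument is of order $-\log T$. A gate that nearly closes can therefore transmit a linear score accurately. Since $b_j<c_*$, about $\log T$ further gates must compensate for each such closure. Only one write in about $\log T$ can then be used, and moving mass onto those writes costs order $\log\log T$ in KL per unit mass. The upper bound says that no polynomial-width design improves on this construction by more than a constant factor.

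Since $T\le d^\kappa$ gives $\log\nu\asymp\log T$, the two theorems combine as follows.

**Corollary 3.3 (No polynomial-width repair).** *Let $T\to\infty$ with $T\le d^\kappa$ for a fixed $\kappa$.*

1. *For fixed $q$, $B_{\rm loc}(q)=T^{-\Theta(1/q)}$, with implied constants independent of $q$.*
2. *For every sufficiently small fixed $\gamma>0$, the least local width with response at least $\gamma$ is $d^{\Theta(\log^2T)}$.*
3. *For fixed $q\ge2$, $B_{\rm all}(q)=\Theta(\tau/\sqrt{\log\log T})$.*

## 4 FORCED CANCELLATION: LOW DEGREE, SINGULARITIES AND GAIN

For the upper bounds, fix a feature map of width at most $d^q$ and a measurable admissible choice $\theta(g)$. Such choices approach the supremum in (3), because $G(\theta,\cdot)$ is linear with norm at most $\sqrt{2\tau}$. Expectations now include $g$.

Put $W_i=\langle g,z_i\rangle$, and let $Z^\perp$ collect the components orthogonal to $g$. We must bound $\bar G=\mathbb E\sum_ip_iW_i$. A superscript $(I)$ means that the coordinates $W_i$, $i\in I$, have been independently resampled.

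### 4.1 FEW FEATURES GIVE LOW DEGREE IN THE TASK DIRECTION

**Lemma 4.1 (Degree reduction).** *Let $k=4q+3$. Given $g$ and $Z^\perp$, let $P_j$ be the orthogonal projection of $u_j$ onto polynomials of degree at most $k$ in $W$, and let $\sigma_j^2$ be its conditional variance. Then*

$$
\frac1{T-1}\sum_j\mathbb E(u_j-P_j)^2\le Cd^{-1/16},\qquad\frac1{T-1}\sum_j\mathbb E\sigma_j^4\le C.
$$

### 4.2 LOG-SIGMOIDS OF POLYNOMIALS CANNOT CANCEL

The budget keeps many distant scores close to one another. Hence the effects of one candidate on all the increments must nearly sum to zero. The next two lemmas show that each effect is then small. The reason is that $\exp\{-\sum_j\ell(P_j)\}=\prod_j(1+e^{-P_j})$ is a product of entire functions, so a zero of one factor cannot be removed by another.

**Lemma 4.2 (Boundedly many gates).** *For every $w$ and $B_0\ge1$ there is $C_0$ with the following property. Let $M\ge R\ge C_0$ and $1\le L\le R/2$. Let $P_1,\dots,P_w$ be real polynomials in one variable with $|P_j'(\zeta)|\le M$ for complex $|\zeta|\le R^2$. Suppose $S=\sum_j\ell(P_j)$ satisfies*

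$$
S(0)\ge-B_0,\qquad|S-S(0)|\le M^{-C_0}\ \text{ on }[-L,L].
$$

*Then $|(\ell\circ P_j)'|\le C_0/R$ on $[-L,L]$ for every $j$.*

The required accuracy is only polynomial in $M$, although $e^{-P_j}$ may be exponentially large in $M$. This gives the exponents in Theorem 3.1.

**Lemma 4.3 (Arbitrarily many gates).** *Let $P_j$ be finitely many real trigonometric polynomials of degree at most $k$. Put $S=\sum_j\ell(P_j)$ and $\mathcal E=\sum_j\max_{\alpha\in\mathbb R}|P_j(\alpha)-P_j(0)|^2$. Suppose $|S-S(0)|\le\epsilon$ on $\mathbb R$, $R\ge10k$, and $(1+\mathcal E)R^{4k}<\log\frac1{4\epsilon}$. Then, for every $j$,*

$$
|\ell(P_j(\pi/2))-\ell(P_j(0))|\le\frac{5k}R\big(5+|\ell(P_j(0))|\big).
$$

### 4.3 INSENSITIVE GATES GIVE LITTLE GAIN

Partition $\{1,\dots,T\}$ into intervals, called *blocks*, with lengths in $[N,2N)$. For a block $I$, put

$$
r_I=\frac{T\,p(I)}{|I|},\qquad\Delta_I=\sum_{j:\ j,j+1\in I}|b_j-b_j^{(I)}|.
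$$

Call $I$ *typical* if $N^{-1}\le r_I\le N^5$.

**Lemma 4.4 (Block bound).** *Let $N\ge10$, and draw $I$ independently with probability $|I|/T$. If $\mathbb P(I\text{ is typical and }\Delta_I>N^{-6})\le N^{-12}$, then*

$$
\bar G\le\frac{\sqrt8\,(2\tau+CN^{-1/4})}{\sqrt{\log N}}.
$$

## 5 DISCUSSION AND CONCLUSION

Local sufficiency needs width $d$, whereas a constant finite-budget gain needs superpolynomial width. The gap comes from combining a sigmoid with frozen features. An exponential gate removes it. So does training a direction inside the feature: Appendix E.2 includes a $d$-parameter sigmoid rule with constant gain, based on the nonlinear inverse of Anonymous (2027).

The upper bounds must involve $d$ as well as $T$. Applying that rule along each signed coordinate axis gives $2d$ fixed features with gain at least $c/\sqrt d$ at all large lengths. Our results therefore do not conflict with successful repairs in low dimension.

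Three limitations remain. The proofs use Gaussian data, the uniform baseline and noise stability. The bounds are asymptotic, and the constant in Lemma 4.2 is not explicit. Finally, for unrestricted features we locate the width needed for constant gain only between $d^{\omega(1)}$ and $d^{O(\log^2T)}$.

## APPENDIX GUIDE AND PROOF MAP

| Result | Complete proof |
|---|---|
| Benchmark, Lemmas 4.1 and 4.4 | Appendix A |
| Lemmas 4.2 and 4.3 | Appendix B |
| Theorem 3.1 | Appendices C, E.1 and E.2 |
| Theorem 3.2 | Appendices D and E.3 |

## A FOUNDATIONS: PERTURBATIONS, DEGREE AND BLOCKS

### A.1 Score perturbations and the benchmark

Let $p,p'$ be softmax laws on $n$ points whose scores differ by a vector $e$ with $\max e-\min e\le\Delta$. Along the segment between the scores, $\log p_i$ has derivative $e_i-\sum_lp_le_l$. Its absolute value is at most $\Delta$ and has $p$-mean at most $\Delta/2$. Since entropy is at most $\log n$, integration gives

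$$
\max_i\Big|\log\frac{p_i}{p_i'}\Big|\le\Delta,\qquad\|p-p'\|_1\le\frac\Delta2,\qquad|\mathcal K(p)-\mathcal K(p')|\le\Delta\log n.\tag{7}
$$

For two increment sequences, one may take $\Delta=\sum_j|b_j-b_j'|$.

For $\lambda>0$, the Gibbs inequality states

$$
\lambda\sum_ip_iW_i\le\mathcal K(p)+\log\Big(\frac1T\sum_ie^{\lambda W_i}\Big).
$$

Jensen's inequality gives $\lambda G\le\tau+\lambda^2/2$, so $G\le\sqrt{2\tau}$. The exponential gate with $\theta=\lambda g$ has $p_i\propto e^{\lambda W_i}$, for which the Gibbs inequality is an equality. Gaussian integration by parts gives $G=\lambda\mathbb E(1-\|p\|_2^2)\to\lambda$. By the law of large numbers, $\mathbb E\mathcal K(p)\to\lambda^2/2$. Now let $\lambda\uparrow\sqrt{2\tau}$.

### A.2 Proof of Lemma 4.1

Let $Q_g$ project onto Hermite degree at least $r=k+1$ in $W$, so that $u_j-P_j=Q_gu_j$. Identify the $n$th Wiener chaos of $Z$ with the symmetric tensors in $(\mathbb R^d\otimes\mathbb R^{T+w})^{\otimes n}$. Let $E_a$ act as $gg^\top\otimes I$ on factor $a$. These projections commute, and $Q_g$ is the projection on which at least $r$ of them equal one. Hence

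$$
Q_g\preceq\sum_{|A|=r}\ \prod_{a\in A}E_a.
$$

For independent uniform $g,g'$, the Frobenius norm gives

$$
\|\mathbb E_g(gg^\top)^{\otimes r}\|_{\rm op}\le\big(\mathbb E\langle g,g'\rangle^{2r}\big)^{1/2}\le\big((2r-1)!!\,d^{-r}\big)^{1/2}\le(r/d)^{r/2}.
$$

Since $r!\ge r^{r/2}$, on every chaos of order $n\le d^{1/4}$ we obtain

$$
\|\mathbb E_gQ_g\|_{\rm op}\le\binom nr(r/d)^{r/2}\le d^{-r/4}=d^{-q-1}.
$$

Let $V_j$ be the projection of the span of the coordinates of $\phi_j$ onto the chaoses of orders $1\le n\le d^{1/4}$. Let $\xi_j(g)\le1$ be the squared norm of $Q_g$ restricted to $V_j$. Summing over an orthonormal basis of $V_j$ gives $\mathbb E_g\xi_j\le1/d$. If $u_{j,n}$ denotes the $n$th chaos component of $u_j$, then for each $g$,

$$
\|Q_gu_j\|_2^2\le\xi_j(g)\operatorname{Var}(u_j\mid g)+\sum_{n>d^{1/4}}\|u_{j,n}\|_2^2.
$$

Condition (2) at $\alpha=\pi/2$ bounds the average fourth central moment of the logits. By Cauchy–Schwarz, the first term therefore has average at most $Cd^{-1/2}$. For the second term, use

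$$
\|u_j(Z)-u_j(Z^\alpha)\|_2^2=2\sum_n(1-\cos^n\alpha)\|u_{j,n}\|_2^2
$$

at $\alpha=d^{-1/8}$. Here $\cos^n\alpha\le e^{-1/2}$ for $n>d^{1/4}$, so (2) bounds its average by $Cd^{-1/16}$.

Finally, $\sigma_j^2\le\operatorname{Var}(u_j\mid g,Z^\perp)$. Jensen's inequality and the fourth-moment bound give the second assertion. ∎

### A.3 Proof of Lemma 4.4

Let $\pi$ be $p$ conditioned on $I$, and let $\pi'=\pi^{(I)}$. Put $\lambda^2=\frac18\log N$, $\varphi(r)=r\log r-r+1\ge0$, and

$$
H=\lambda\langle\pi,W_I\rangle-\mathcal K(\pi),\qquad H'=\lambda\langle\pi',W_I\rangle-\mathcal K(\pi').
$$

The chain rule gives $\mathbb E[\varphi(r_I)+r_I\mathcal K(\pi)]=\mathbb E\mathcal K(p)\le\tau$. Also $\bar G=\mathbb E[r_I\langle\pi,W_I\rangle]$. Using $rx-\varphi(r)\le e^x-1$, we get

$$
\lambda\bar G-2\tau\le\mathbb E[r_IH-2\varphi(r_I)]\le\mathbb E[e^{H'}-1]+\mathbb E\big[r_I|H-H'|-\varphi(r_I)\big].\tag{8}
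$$

Let $x$ be the total mass of the atoms of $\pi'$ exceeding $N^{-1/2}$. Then $\|\pi'\|_2^2\le N^{-1/2}+x$, while

$$
\mathcal K(\pi')=\frac1{|I|}\sum_{i\in I}\varphi(|I|\pi_i')\ge\big(\tfrac12\log N-1\big)x\ge\lambda^2x/2.
$$

Given $I$, the law $\pi'$ is independent of $W_I$. Thus

$$
\mathbb Ee^{H'}=\mathbb E\exp\{\lambda^2\|\pi'\|_2^2/2-\mathcal K(\pi')\}\le1+CN^{-1/4}.
$$

By (7), $|H-H'|\le\Omega\min\{1,\Delta_I\}$, where $\Omega=2\lambda\max_{i\in I}|W_i|+\log(2N)$. We have $\|\Omega\|_2\le C\log N$ and $\mathbb Ee^{2\Omega}\le16N^3e^{8\lambda^2}=16N^4$. The last integrand in (8) is bounded in three cases.

- If $r_I<1/N$, it is at most $\Omega/N$.
- If $I$ is typical, it is at most $N^5\Omega\,(N^{-6}+\mathbf 1\{\Delta_I>N^{-6}\})$.
- If $r_I>N^5$, it is at most $e^\Omega$ and can be positive only when $\Omega>5\log N-1$. It is therefore at most $eN^{-5}e^{2\Omega}$.

By the hypothesis and Cauchy–Schwarz, the total expectation is $O(N^{-1}\log N)$. Substitution in (8) proves the lemma. ∎

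## B NONCANCELLATION OF LOG-SIGMOIDS

Write $\|a\|_\rho=\max_{|\zeta|\le\rho}|a(\zeta)|$. We use two classical results.

**Minimum modulus** (Levin, 1980, Chapter I, Theorem 11). Let $a$ be holomorphic on $|\zeta|\le2e\rho$ with $a(0)=1$, and let $0<\eta<1$. Then $\log|a|\ge-(2+\log\frac{3e}{2\eta})\log\|a\|_{2e\rho}$ on $|\zeta|\le\rho$, outside discs of total radius at most $4\eta\rho$.

**Landau's theorem** (Hempel, 1979). If $F$ is holomorphic on the unit disc and omits $0$ and $1$, then $|F'(0)|\le2|F(0)|\,(|\log|F(0)||+5)$.

### B.1 Proof of Lemma 4.2

Suppose there is a counterexample for each $C_0=n$. Fix a nonprincipal ultrafilter on the indices $n$. Limits are taken along it, and inequalities are asserted on a set belonging to it. We suppress $n$. Note that $M\ge R\to\infty$.

Call a sequence of numbers *tiny* if its modulus is at most $M^{-K}$ for every fixed $K$. A sequence that is not tiny has modulus at least $M^{-O(1)}$.

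**Step 1: entire functions.** Call a sequence of entire functions $a$ *moderate* if $\|a\|_{R^\beta}\le M^{O(1)}$ for each fixed $\beta\in[0,2)$. Call it *negligible* if all these norms are tiny. By Cauchy's estimates, the moderate functions form a differential ring and the negligible ones form a differential ideal. Each $P_j'$ is moderate.

Let $a$ be moderate and not negligible. The three-circles theorem gives $\|a\|_1\ge M^{-O(1)}$. Apply the minimum modulus theorem with radius $3R^\beta$, centered at a point where $\|a\|_1$ is attained. For fixed $\beta\in[0,2)$ and $\eta>0$, it yields

$$
|a|\ge M^{-O(1)}\ \text{ on }|\zeta|\le2R^\beta,\ \text{ outside discs of total radius at most }\eta R^\beta.\tag{9}
$$

**Step 2: removing saturated gates.** All terms of $S$ are negative, so $e^{-P_j}\le e^{B_0+1}$ on $[-L,L]$. Choose a maximal $J\subseteq\{1,\dots,w\}$ such that, for some fixed $K$, the measure of

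$$
F=\{t\in[-1,1]:P_j(t)\le K\log M\text{ for all }j\in J\}
$$

has a positive limit. The empty set qualifies. For $A\subseteq J$, put $Q_A=-\sum_{j\in A}P_j$. Then $|Q_A|=O(\log M)$ on $F$.

Call a sequence of smooth functions $y$ *null* if, for all fixed $r\ge0$ and $K'$, the measure of $\{t\in F:|y^{(r)}(t)|>M^{-K'}\}$ tends to zero. Nullity is preserved by sums and differentiation. It is also preserved by multiplication by a function each of whose derivatives is $M^{O(1)}$ on $[-1,1]$. These multipliers include the moderate functions and every $e^{-P_j}$.

Negligible functions are null. Conversely, if $a$ is moderate and $ae^{Q_A}$ is null, then $a$ is negligible, by (9) with $\beta=0$ and small $\eta$.

Maximality of $J$ makes $e^{-P_j}$ null for $j\notin J$. The function

$$
E=\prod_{j\le w}(1+e^{-P_j})-e^{-S(0)}
$$

is uniformly tiny on $[-L,L]$, and each of its derivatives is $M^{O(1)}$ on $[-1,1]$. The interpolation inequality $\|y^{(r)}\|_\infty\le C_r(\|y\|_\infty+\|y\|_\infty^{1/2}\|y^{(2r)}\|_\infty^{1/2})$ on $[-1,1]$ shows that $E$ is null. Hence so is

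$$
E_J=\prod_{j\in J}(1+e^{-P_j})-e^{-S(0)}=\sum_{A\subseteq J}e^{Q_A}-e^{-S(0)}.
$$

**Step 3: independence of exponentials.** Write $A\sim A'$ if $e^{Q_A-Q_{A'}}$ and its reciprocal are moderate. This is an equivalence relation. We claim that if $y=\sum_la_le^{Q_{A_l}}$ is null, with moderate $a_l$ and pairwise inequivalent $A_l$, then every $a_l$ is negligible.

Take a counterexample with the fewest terms. No coefficient is negligible, since such a term could be dropped. By Step 2 there are at least two terms. The combination

$$
a_2y'-(a_2'+a_2Q_{A_2}')y
$$

is null and lacks the second term. By minimality, all its coefficients are negligible. The first coefficient is

$$
a_1a_2\Big(\frac{a_1'}{a_1}-\frac{a_2'}{a_2}+Q_{A_1}'-Q_{A_2}'\Big).
$$

Fix $\beta\in[0,2)$. By (9) with $\eta=1/5$, some circle about zero with radius in $[R^\beta,2R^\beta]$ has $M^{-O(1)}\le|a_1|,|a_2|\le M^{O(1)}$ at all its points. The expression in parentheses is uniformly tiny on that circle, whose length is at most $4\pi M^2$.

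Integration shows that $\log|a_1/a_2|+\operatorname{Re}(Q_{A_1}-Q_{A_2})$ varies by at most one on the circle. So the harmonic function $\operatorname{Re}(Q_{A_1}-Q_{A_2})$ has oscillation $O(\log M)$ on the circle, and hence on the enclosed disc. It is $O(\log M)$ on $F$, so it is $O(\log M)$ throughout the disc. As $\beta$ was arbitrary, $A_1\sim A_2$. This contradiction proves the claim.

**Step 4: positivity.** Group $E_J$ by equivalence classes, placing the constant in the class of $\emptyset$. Any other class, with representative $A_0$, has coefficient $\sum_{A\sim A_0}e^{Q_A-Q_{A_0}}$. This is at least one on the real line, contrary to Step 3.

There is therefore only one class. Hence $E_J$ is moderate and null, and so negligible. Since $e^{-S(0)}\ge1$, no factor $1+e^{-P_j}$ with $j\in J$ vanishes on $|\zeta|\le R$.

For $j\in J$ and $t\in[-L,L]$, apply Landau's theorem to $-e^{-P_j}$ on the disc of radius $R/2$ about $t$. It gives $|P_j'(t)|\le4(|P_j(t)|+5)/R$, and therefore

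$$
|(\ell\circ P_j)'(t)|\le4(B_0+7)/R.
$$

On $[-L,L]$, the product of the remaining factors equals $(e^{-S(0)}+E)/(e^{-S(0)}+E_J)$, which differs from one by a tiny amount. For $j\notin J$ we thus have $|(\ell\circ P_j)'|\le Me^{-P_j}\le1/R$. The conclusion holds with a constant independent of $n$, a contradiction. ∎

### B.2 Proof of Lemma 4.3

Put $y_j=P_j-P_j(0)$, $\kappa_j=\ell'(P_j(0))$ and $Y=\sum_j\kappa_jy_j$. The entire function

$$
\Phi=\prod_j\frac{1+e^{-P_j}}{1+e^{-P_j(0)}}=\prod_j(1-\kappa_j+\kappa_je^{-y_j})
$$

equals $e^{S(0)-S}$ on $\mathbb R$. The hypothesis forces $\epsilon<1/4$, so $|\Phi-1|\le2\epsilon$ there. For real $y$, Jensen's inequality and Hoeffding's lemma give

$$
0\le\log(1-\kappa+\kappa e^{-y})+\kappa y\le y^2/8.\tag{10}
$$

Thus $|Y|\le\epsilon+\mathcal E/8$ on $\mathbb R$.

On the strip $|\operatorname{Im}\alpha|\le2\log R$, a trigonometric polynomial of degree $k$ is bounded by $R^{2k}$ times its real maximum. Applying (10) to $\operatorname{Re}y_j$ gives, on this strip,

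$$
\log|\Phi|\le|Y|+\tfrac18\sum_j|y_j|^2\le(1+\mathcal E)R^{4k}.
$$

So $\sup|\Phi-1|<1/(2\epsilon)$ there. The three-lines theorem now gives $|\Phi-1|<1$ for $|\operatorname{Im}\alpha|\le\log R$. In particular, $P_j\ne i\pi$ on this smaller strip.

With $\zeta=e^{i\alpha}$, factor

$$
P_j-i\pi=A\,\zeta^l\prod_a(1-\zeta/a)\prod_{a'}(1-a'/\zeta).
$$

There are at most $2k$ factors, with $|a|>R$ and $|a'|<1/R$. The integer $l$ is the winding number on the unit circle. It is zero because the imaginary part there is $-\pi$.

Logarithmic differentiation gives $|P_j'|\le\frac{2k}{R-1}(|P_j|+\pi)$ on $\mathbb R$. Hence

$$
|(\ell\circ P_j)'|\le\frac{2k}{R-1}\big(5+|\ell(P_j)|\big).
$$

Grönwall's inequality and $e^{\pi k/(R-1)}-1\le5k/R$ finish the proof. ∎

## C LOCAL FEATURES: GLOBAL UPPER BOUNDS

### C.1 Consequences of the budget

In this subsection, fix an admissible $\theta$. The increments are stationary and have bounded fourth central moments. Groups of increments at distance at least $w$ are independent.

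Let $F_i=\sum_{j=i-1}^{i+w-2}b_j$ be the sum of the increments that read $z_i$. Let $F_i'$ be its value after resampling $z_i$, and put $v=\mathbb E(F_i-F_i')^2$.

**Lemma C.1.** *For $T\ge C$, uniformly over admissible $\theta$,*

$$
v\le CT^{-1/2},\qquad\mathbb P(b_j<-C)\le CT^{-1/2},\qquad\mathbb E\max_is_i\le C\log T.
$$

*Proof.* With probability at least $1/2$, we have $T^{-1}\sum_i\varphi(Tp_i)=\mathcal K(p)\le2\tau$. Put $K=e^{8\tau+1}$. On this event, the indices with $Tp_i>K$ carry mass at most $1/4$, and so do those with $Tp_i<1/4$. Thus at least $T/(2K)$ indices have $Tp_i\in[1/4,K]$.

Averaging over pairs gives deterministic indices $a<a'$ with $a'-a\ge cT$ such that, with probability at least $c$,

$$
|s_a-s_{a'}|\le\log(4K),\qquad\max_i(s_i-s_{a'})\le\log(4T).\tag{11}
$$

*First bound.* Let $X=s_a-s_{a'}$. Choose $n\ge cT$ indices $i$, spaced $2w$ apart, whose sums $F_i$ are contained in $X$. These sums involve disjoint sets of candidates. Conditioning on all unchosen candidates and applying Cauchy–Schwarz gives

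$$
|\mathbb Ee^{\mathrm i\xi X}|\le\big(\mathbb E\cos\xi(F_i-F_i')\big)^{n/2}.
$$

Suppose $v>0$, and put $\xi_0=c\sqrt v$. The fourth-moment bound makes the right side at most $e^{-nv\xi^2/8}$ for $|\xi|\le\xi_0$. Since $v\le C$, we may also arrange $1/\xi_0\ge\log(4K)$. Esseen's inequality (1968) states that

$$
\mathbb P(|X|\le1/\xi_0)\le\frac C{\xi_0}\int_{-\xi_0}^{\xi_0}|\mathbb Ee^{\mathrm i\xi X}|\,d\xi.
$$

The right side is at most $C/(v\sqrt T)$, so (11) gives $v\le CT^{-1/2}$.

*Second bound.* Since $\operatorname{Var}X\le CT$, Chebyshev's inequality and (11) give $|\mathbb Eb_j|\le1$. Arrange $2w$ independent candidates on a cycle, and let $\Sigma$ be the sum of the $2w$ resulting increments. Resampling one candidate changes $\Sigma$ by a copy of $F_i-F_i'$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le wv$, so $\mathbb P(\Sigma<-2w-1)\le wv$. Each summand is at least $\Sigma-2wc_*$, which proves the bound.

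*Third bound.* Read $a'-a$ consecutive increments backwards, and let $X_*\ge0$ be their largest partial sum. By (11), $\mathbb P(X_*>y)\le1-c$ for $y=\log(4T)$.

At the first passage above a level $x\ge0$, and for the next $w-1$ steps, the sum is at most $x+wc_*$. The subsequent increments are independent of those up to the passage time. Therefore

$$
\mathbb P(X_*>x+y+wc_*)\le(1-c)\,\mathbb P(X_*>x),
$$

and $\mathbb EX_*\le C\log T$. Boundedly many stretches of at most this length cover the sequence, and maximal partial sums are subadditive. ∎

### C.2 Every gate is insensitive to the task coordinate

**Lemma C.2.** *If $R\ge C$ and $H:=\min\{\sqrt kR^2,\ k\log R\}\le c\log\nu$, then for all $i,j$,*

$$
\mathbb E\min\{1,|b_j-b_j^{(i)}|\}\le C/R.
$$

*Proof.* By stationarity we may take $i$ away from the boundary, and Lemma 4.1 holds for each gate separately. Put $\delta=\nu^{-1/16}$. Since $\log R\le H$, we may assume $\sqrt\delta\le1/R$.

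Condition on everything except $t=W_i$. The $w$ projections $P_j$ that read $z_i$ become polynomials in $t$. Put $S(t)=\sum_j\ell(P_j(t))$. Conditioning on more variables decreases the expected variance, so Lemmas 4.1 and C.1 give

$$
\mathbb E\operatorname{Var}_tS\le C\delta,\qquad\mathbb P(S(W_i)<-C)\le C\delta,\qquad\mathbb E\operatorname{Var}_tP_j\le C.
$$

Hence there is a constant $B_0$ such that, outside an event of probability $C/R$,

$$
\operatorname{Var}_tS\le R\delta,\qquad\mathbb E_tS\ge1-B_0,\qquad\max_j\operatorname{Var}_tP_j\le R^2.\tag{12}
$$

The orthonormal Hermite polynomials satisfy $h_r'=\sqrt r\,h_{r-1}$ and $|h_r(0)|\le1$. The coefficient of $\zeta^l$ in $h_r$ is thus at most $\min\{r^{l/2}/l!,\binom rl\}$ in modulus. Under (12), expanding $P_j$ gives, for $|\zeta|\le R^2$,

$$
|P_j'(\zeta)|\le kR\min\{e^{\sqrt k|\zeta|},(1+|\zeta|)^k\}\le e^{5H}=:M.
$$

Take $L=2\sqrt{\log R}$. On $[-L,L]$ the Gaussian density is at least $R^{-2}/3$, and $S$ is $wM$-Lipschitz. Let $\epsilon=\min\{1,\max_{[-L,L]}|S-\mathbb E_tS|\}$. The deviation is at least $\epsilon/2$ on an interval of length $\epsilon/(2wM)$, so (12) implies

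$$
\epsilon^3\le CMR^3\delta.
$$

Because $R\le M\le\nu^{5c}$, a sufficiently small $c$ ensures $2\epsilon\le M^{-C_0}$. Lemma 4.2 now shows that each $\ell(P_j)$ is $C_0/R$-Lipschitz on $[-L,L]$. The claim follows from $\mathbb P(|W_i|>L)\le2R^{-2}$ and $\mathbb E|u_j-P_j|\le C/R$. ∎

### C.3 Proof of (5)

Recall that $k\le7q$. Take $R=c(q^{-1}\log^2\nu)^{1/4}$, with $c$ small enough for Lemma C.2. The assumption on $q$ makes $R$ as large as needed. Put $N=\lfloor R^{1/21}\rfloor$.

Resampling the coordinates of a block one at a time gives $\mathbb E\min\{1,\Delta_I\}\le CN^2/R$. Hence

$$
\mathbb P(\Delta_I>N^{-6})\le CN^8/R\le N^{-12}.
$$

Lemma 4.4 gives (5). ∎

### C.4 Proof of (4)

Take $R=\nu^{c/k}$. If $R$ is below the constant in Lemma C.2, then (4) follows from $\bar G\le\sqrt{2\tau}$.

Otherwise put $\Delta_i=\sum_j|b_j-b_j^{(i)}|$, a sum with at most $w$ nonzero terms. Since $p_i^{(i)}$ is independent of $W_i$, (7) gives

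$$
\bar G=\sum_i\mathbb E[(p_i-p_i^{(i)})W_i]\le\sum_i\mathbb E\big[\max\{p_i,p_i^{(i)}\}\,|W_i|\min\{1,\Delta_i\}\big].
$$

Let $\rho_l=e^{s_l}/\sum_{l'\ge l}e^{s_{l'}}$ and $i^+=\min\{i+2w,T\}$. The variable $\rho_{i^+}$ either equals one or depends only on candidates after $i+w$. Given $g$, it is therefore independent of $(W_i,\Delta_i)$. Since $b_j<c_*$, both $p_i$ and $p_i^{(i)}$ are at most $e^{2wc_*}\rho_{i^+}$.

The inequality $\rho\le-\log(1-\rho)$ telescopes to

$$
\sum_{l<T}\rho_l\le\log\sum_le^{s_l}\le\log T+\max_ls_l.
$$

By Lemma C.1, $\sum_i\mathbb E[\rho_{i^+}\mid g]\le C\log T$ for every $g$.

Stationarity and Cauchy–Schwarz bound $\mathbb E[|W_i|\min\{1,\Delta_i\}\mid g]$ by $\eta(g)^{1/2}$, where $\eta(g)=\mathbb E[\min\{1,\Delta_{i_0}\}\mid g]$ for an interior index $i_0$. Lemma C.2 gives $\mathbb E\eta\le C/R$. Thus $\bar G\le CR^{-1/2}\log T$. ∎

## D UNRESTRICTED FEATURES: THE GLOBAL UPPER BOUND

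Here $q$ is fixed, constants may depend on it, and $\nu\to\infty$. Put

$$
n=\lfloor\nu^{1/100}\rfloor,\qquad N=\lfloor(\log n)^{1/(100k)}\rfloor,\qquad K=1+\log(2N^7).
$$

Group the blocks of Section 4.3 into *segments* of between $n$ and $2n$ consecutive blocks. Let $I$ be the random block of Lemma 4.4, and let $\mathcal S$ be its segment. Each is uniformly distributed up to a constant factor. We write $j\in\mathcal S$ for the gates with $j,j+1\in\mathcal S$, and similarly for $I$.

The heaviest index $a$ of a typical block satisfies $1/N\le Tp_a\le2N^6$. Hence the heaviest indices of any two typical blocks satisfy

$$
|s_a-s_{a'}|\le K-1.\tag{13}
$$

Let $W^{I,\alpha}$ replace $W_i$ by $W_i\cos\alpha+W_i'\sin\alpha$ for $i\in I$. Let $W^\alpha$ do this for all coordinates. Along either rotation, $P_j$ is a trigonometric polynomial of degree at most $k$. For $a<a'$ in $\mathcal S$, define

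$$
S_{a,a'}=\sum_{a\le j<a'}\{\ell(P_j)+c_*\}.
$$

Let $\chi$ clip to $[-K-1,K+1]$. Let $V_{I,a,a'}$ be the total variation of $\alpha\mapsto\chi(S_{a,a'}(W^{I,\alpha}))$ on $[0,2\pi]$.

### D.1 A bounded sum has small block sensitivity

**Lemma D.1.** $\ \mathbb E\sum_{a<a'\in\mathcal S}V_{I,a,a'}\le n^{7/4+o(1)}$.

*Proof.* Put $A=1+\max_{j\in\mathcal S}\max_\alpha|P_j(W^\alpha)-P_j(W)|$. A trigonometric polynomial of degree $k$ has squared maximum at most $2k+1$ times its mean square. Together with Gaussian hypercontractivity and Lemma 4.1, this gives

$$
\mathbb EA^4\le C\Big(1+\mathbb E\sum_{j\in\mathcal S}\sigma_j^4\Big)\le CnN.
$$

Fix $a,a'$, and write $S(\alpha)=S_{a,a'}(W^\alpha)$ and $\rho=c/A$. By Bernstein's inequality, each $P_j$ changes by at most one on a complex disc of radius $3\rho$ about a real point $\alpha_0$. The function $\ell$ is holomorphic with $|\ell'|\le1$ on $|\operatorname{Im}x|\le1$. Hence $|S-S(\alpha_0)|\le4nN$ on that disc.

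In the variable $(\alpha-\alpha_0)/\rho\in[-1,1]$, a Taylor polynomial $\widetilde S$ of degree $O(\log n)$ therefore approximates both $S$ and its derivative within one. A nonconstant polynomial takes each value at most as often as its degree, so

$$
\int_{-1}^1\mathbf 1_{|S|\le K+1}|S'|\le2+\int_{-1}^1\mathbf 1_{|\widetilde S|\le K+2}|\widetilde S'|\le CK\log n.
$$

Covering $[0,2\pi]$ by $O(A)$ such intervals bounds the total variation $V_{a,a'}$ of $\chi\circ S$ by $CAK\log n$.

At every angle, the position and the velocity of a Gaussian rotation are independent standard Gaussians. For fixed $\mathcal S,I,a,a'$, with gradients taken in $W$, it follows that

$$
\mathbb EV_{a,a'}=\sqrt{8\pi}\,\mathbb E\|\nabla\chi(S_{a,a'})\|,\qquad\mathbb EV_{I,a,a'}=\sqrt{8\pi}\,\mathbb E\|\nabla_I\chi(S_{a,a'})\|.
$$

By Cauchy–Schwarz, the average of the second quantity over the blocks of $\mathcal S$ is at most $Cn^{-1/2}$ times the first. Summing over $O(n^2N^2)$ pairs and using $\mathbb EA\le C(nN)^{1/4}$ proves the lemma. ∎

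### D.2 Proof of the upper bound in (6)

Each of the following five events has probability $O(N^{-14})$.

1. *The error $\sum_{j\in\mathcal S}|u_j-P_j|$ exceeds $1/n$, before or after resampling $W_I$.* By Lemma 4.1 its mean is at most $CnNd^{-1/32}\le CNn^{-2}$.

2. *The energy $\mathcal E=\sum_{j\in\mathcal S}\max_\alpha|P_j(W^{I,\alpha})-P_j(W)|^2$ exceeds $N^{15}$.* For a fixed block, the $j$th term has mean at most $C\,\mathbb E\operatorname{Var}_{W_I}P_j$. A Hermite monomial of degree at most $k$ meets at most $k$ blocks, so $\sum_I\mathbb E\operatorname{Var}_{W_I}P_j\le k\,\mathbb E\sigma_j^2$. Hence $\mathbb E\mathcal E\le CN$.

3. *The sum in Lemma D.1 exceeds $n^{15/8}N^{-28}$.* This has probability at most $n^{-1/8+o(1)}$.

4. *The block $I$ is typical and has fewer than $nN^{-14}$ typical blocks of $\mathcal S$ on one side.* A segment contains at most $2nN^{-14}+2$ such blocks.

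5. *The block $I$ lies between two typical blocks of $\mathcal S$, and $\sum_{j\in I}|b_j|>N^{15}$.* Let $a,a'$ be the heaviest indices of the first and last typical blocks. By (13) and $b_j<c_*$, we have $\sum_{a\le j<a'}|b_j|\le2c_*(a'-a)+K\le CnN$. So a segment contains at most $CnN^{-14}$ such blocks.

Suppose that $I$ is typical and none of these events occurs. By item 4 and (13), at least $n^2N^{-28}$ pairs $a<a'$ enclose $I$ and satisfy $|s_a-s_{a'}|\le K-1$. By item 3, one of them has $V_{I,a,a'}\le\epsilon:=n^{-1/8}$.

By item 1, this pair has $|S_{a,a'}(W)|\le K$. The clipping level is therefore never reached, and

$$
|S_{a,a'}(W^{I,\alpha})-S_{a,a'}(W)|\le\epsilon\quad\text{for all }\alpha.
$$

Apply Lemma 4.3 with $R=N^{23}$. Its hypothesis holds because item 2 gives $(1+\mathcal E)R^{4k}\le2N^{15+92k}=o(\log n)$. The angle $\pi/2$ resamples $W_I$. Summing the conclusion over $j\in I$ and using items 1 and 5 yields

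$$
\Delta_I\le CN^{15}/R+2/n\le N^{-6}.
$$

Thus Lemma 4.4 applies. Since $\log N\sim(\log\log\nu)/(100k)$,

$$
\bar G\le(1+o(1))\frac{2\sqrt{800k}\;\tau}{\sqrt{\log\log\nu}}.
$$

Finally, $k\le7q$ and $2\sqrt{5600}<150$. ∎

## E MATCHING CONSTRUCTIONS

Each construction works for every unit $g$. We specify ideal scores $\tilde s$, with increments $\tilde b_j=\tilde s_j-\tilde s_{j+1}$, and approximate these increments by sigmoid gates. Put $\Delta=\sum_j|b_j-\tilde b_j|$. By (7), the gain and the mean KL differ from their ideal values by at most

$$
C\|\Delta\|_2\log T.\tag{14}
$$

We verify stability through the gradient condition of Section 2. We also use the inverse gate map of Anonymous (2027),

$$
\psi(x)=\operatorname{logit}(f_*e^x)-u_*.
$$

It is holomorphic for $|x|<c_*$ and satisfies $\ell(u_*+\psi(x))+c_*=x$.

### E.1 Fixed degree

Let $\psi_{\le q}$ be the degree-$q$ Taylor polynomial of $\psi$. Take $\lambda=T^{-2/q}$, $\tilde s_i=\lambda W_i$ and $u_j=u_*+\psi_{\le q}(\tilde b_j)$. The features are the nonconstant monomials of degree at most $q$ in $z_j-z_{j+1}$. Their number is $\binom{d+q}q-1\le d^q$ for $d\ge3$.

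We have $|b_j-\tilde b_j|\le C_q|\tilde b_j|^{q+1}$. This follows from Taylor's theorem when $|\tilde b_j|\le c_*/2$, and from polynomial growth otherwise. Hence $\|\Delta\|_2\le C_qT\lambda^{q+1}=C_q\lambda/T$.

The ideal mean KL tends to zero by (7), and the ideal gain is $\lambda\mathbb E(1-\|p\|_2^2)=(1-o(1))\lambda$. Also $\mathbb E\|\nabla u_j\|^4\to0$. By (14), for large $T$ the update is admissible and has gain at least $\lambda/2$. ∎

### E.2 Constant gain at degree $O(\log^2T)$

Fix a small $\eta>0$, take $\tilde s_i=\eta\sin W_i$, and put

$$
U(x,y)=\psi(\eta\sin x-\eta\sin y).
$$

The nonlinear rule $u_j=u_*+U(W_j,W_{j+1})$ realizes these scores exactly. Its KL is at most $2\eta$ and its gradient is $O(\eta)$. Its gain tends to

$$
\frac{\mathbb E[W_1e^{\eta\sin W_1}]}{\mathbb Ee^{\eta\sin W_1}}=\eta e^{-1/2}+O(\eta^2).
$$

Choose $\eta\le c_*/8$ so that this is positive and the KL and gradient conditions hold with slack.

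The function $U$ is periodic, and it is bounded and holomorphic for $|\operatorname{Im}x|,|\operatorname{Im}y|\le1$. Its Fourier coefficient at $l\in\mathbb Z^2$ is therefore $O(e^{-|l|})$. Keep the frequencies $|l|\le c\sqrt r$, and replace each exponential by its Taylor polynomial of degree $r$. Call the resulting real polynomial $U_r$.

For $Y\sim N(0,|l|^2)$, the Taylor remainder of $e^{\mathrm iY}$ after degree $h-1$ has $L^4$ norm at most

$$
\big\||Y|^h\big\|_4/h!\le(2e|l|/\sqrt h)^h.
$$

Using $h=r+1$ for the function and $h=r$ for its gradient gives, under the Gaussian law,

$$
\|U-U_r\|_4+\|\nabla(U-U_r)\|_4\le Ce^{-c\sqrt r}.
$$

Take $r=\lceil C\log^2T\rceil$, so that this is at most $T^{-2}$, and set $u_j=u_*+U_r(W_j,W_{j+1})$. Then $\|\Delta\|_2\le1/T$, so the update is admissible and has gain at least $c$. Its features are the monomials of degree at most $r$ in $(z_j,z_{j+1})$. There are at most $(2d+1)^r\le d^{2r}$ of them. This completes the proof of Theorem 3.1. ∎

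### E.3 Sparse closures

Put $L=1+\lceil8c_*^{-1}\log T\rceil$ and $H=(L-1)c_*/2\ge4\log T$. Set

$$
n=\lfloor T/L^2\rfloor,\quad\lambda=\sqrt{\log L},\quad\rho=\sqrt{f_*},\quad\mu=\frac{(1-\rho)\tau}{8\log L},\quad a=\log(\mu L^{3/2}).
$$

For large $T$, we have $0\le a\le\frac32\log L$. Divide the first $nL$ indices into runs of length $L$, starting at $i_r=(r-1)L+1$. Define

$$
\tilde s_{i_r+l}=a+\lambda W_{i_r}-lc_*/2\quad(0\le l<L),\qquad\tilde s_i=0\quad(i>nL).
$$

**Realization.** Away from the ends of runs, the increments are the constants $c_*/2$ and $0$, which we realize exactly. At $j=rL$, the increment is $-H+\lambda(W_{i_r}-W_{i_{r+1}})$ for $r<n$, and $a-H+\lambda W_{i_n}$ for $r=n$. At these gates take $u_j=\tilde b_j-c_*$.

This uses one deterministic position feature and $d$ causal linear features, with $\theta=(1,\lambda g)$. The error at such a gate is $\log(1+e^{u_j})\le e^{\tilde b_j}$, so

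$$
\|\Delta\|_2\le ne^{a-H+2\lambda^2}\le T^{-2}.
$$

The average of $\|\nabla u_j\|^4$ is at most $4\lambda^4n/(T-1)$, which tends to zero.

**Budget.** The ideal normalizer $\mathcal Z=\sum_ie^{\tilde s_i}$ is at least $T(1-1/L)$. Thus the ideal allocation satisfies

$$
\mathcal K(p)=\sum_ip_i\tilde s_i-\log(\mathcal Z/T)\le\frac2T\sum_ie^{\tilde s_i}(\tilde s_i)_++\frac2L.
$$

A Gaussian change of measure gives

$$
\mathbb E\sum_ie^{\tilde s_i}(\tilde s_i)_+\le\frac{ne^{a+\lambda^2/2}}{1-\rho}\,\mathbb E(a+\lambda^2+\lambda W_1)_+\le\frac{3\mu T\log L}{1-\rho}.
$$

The mean KL is therefore at most $3\tau/4+o(1)$.

**Gain.** By Gaussian integration by parts, the ideal gain is

$$
\lambda\,\mathbb E\sum_rp_{i_r}\{1-p(\text{run }r)\},
$$

and the integrand is nonnegative. The sum $X=\sum_re^{a+\lambda W_{i_r}}$ has mean $(1+o(1))\mu T$ and relative variance at most $L/n\to0$. Also $\mathcal Z\le T+X/(1-\rho)$ and $\mu\to0$.

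With probability tending to one, we thus have $\sum_rp_{i_r}=(1+o(1))\mu$, and all the runs together have mass $o(1)$. The ideal gain is at least $(1-o(1))\lambda\mu$. Since $\log L\sim\log\log T$, (14) gives the lower bound in (6). ∎

## F RELATED WORK: FIXED FEATURES AND RECURRENT MEMORY

**Finite-budget repair.** The closest work is Anonymous (2027). We take from it the memory model, the budget, local sufficiency, the inverse map $\psi$ and the idea of using its Taylor polynomials as features. Appendix E.1 applies that idea to Gaussian data. The bounds against every feature map, the width $d^{\Theta(\log^2T)}$ and the iterated-logarithm law are, to our knowledge, new.

**Limits of fixed features.** Lower bounds for fixed bases appear in Barron (1993), Yehudai & Shamir (2019) and Ghorbani et al. (2021). Barzilai (2026) gives a distribution-free separation between learned and fixed features. Lemma 4.1 is a dimension-counting argument in this tradition. Those separations start from a target that is hard to represent. Here the task is linear, its first-order solution has width $d$, and no target logit is prescribed. The need for high degree comes from sequence length and the budget.

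**Recurrent models.** Zucchet & Orvieto (2024) study parameter sensitivity under long memory, and Beck et al. (2024) use exponential gates in normalized memories. Zattra et al. (2026) separate input gating from state gating. Song (2026) proves a squared-logarithm law for the number of linear states needed to approximate algebraic memory. That law concerns a different resource and follows from Hankel spectra.

**Techniques.** Complex singularities of sigmoids underlie the exact identifiability theorems of Fefferman (1994) and Vlačić & Bölcskei (2021). Step 3 of Appendix B.1 is an approximate form of the differentiation argument for exponential identities that goes back to Borel (1897). The cyclic sum in Lemma C.1 is modeled on the periodic-orbit criterion of Livšic (1971). Gaussian rotation is due to Maurey and Pisier (Pisier, 1986), and counting level crossings along it follows Kane (2011).
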